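# Integrate-and-fire neurons can transmit their subthreshold potentials in real time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Populations of Poisson neurons can pass their subthreshold potentials to downstream readouts. Is this still true of neurons that fire by reaching a threshold and are then reset? We study $N$ uncoupled neurons driven by random mixtures of $P$ stationary Gaussian currents, and readouts that add up the outputs of their synapses. We consider deterministic integrate-and-fire neurons with linear subthreshold dynamics, continuous input currents, and arbitrary bounded spike-triggered currents and conductances. We prove that synapses that depend on presynaptic spike history transmit their free membrane potentials with no delay. The mean squared error is $O(P/N+1/P)$, uniformly in time after a fixed initial period. For $P\ll N\le P^{2-\delta}$, the order $P/N$ is optimal, and Poisson neurons with a bounded monotone rate cannot attain it. In a stationary regime, static synapses suffice for vanishing error exactly when the neuron's linear response is minimum phase, which we prove for the leaky integrate-and-fire neuron driven by white noise.

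&nbsp;

The membrane potential of a cortical neuron follows its synaptic input continuously, but other neurons hear from it only when it fires [1]. One spike train reveals only part of the potential, even to a synapse that acts as an ideal observer [2]. Schmutz [3] showed that a population can make up for this loss. If $N$ Poisson neurons have weakly correlated Gaussian potentials spanning $P$ dimensions, with $1\ll P\ll N$, then weighted sums of spike counts recover every potential, averaged over a time bin.

That theorem leaves out the mechanism that motivated it. A Poisson neuron fires at a rate set by its present potential, and firing has no effect on it. An integrate-and-fire neuron is never above threshold. Each spike resets it and changes its later dynamics, and its response to temporally correlated input has no known closed form. Earlier work on such neurons describes the population rate for special models or at high frequencies [4, 5], reconstructs band-limited inputs from entire spike trains [6], or coordinates spikes through recurrent connections [7]. Here we prove that uncoupled integrate-and-fire neurons transmit their subthreshold potentials instantaneously, and with a smaller order of error than Poisson neurons.

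We measure time in units of the membrane time constant. Let $\mathbf B$ be a two-sided standard Brownian motion in $\mathbb R^P$, and let $\xi_1,\dots,\xi_N$ be independent and uniform on the unit sphere of $\mathbb R^P$. Neuron $i$ is driven by $B_i=\xi_i\cdot\mathbf B$ through the current $I_i$, which produces the *free potential* $U_i$:

$$
I_i(t)=\int_{-\infty}^t k(t-u)\,dB_i(u),\qquad U_i(t)=\int_0^t e^{-(t-u)}I_i(u)\,du. \tag{1}
$$

The free potential is the fluctuation that the neuron would have if it did not fire. The kernel $k\in L^2(\mathbb R_+)$ is any nonzero function for which the currents have continuous paths, and we write $\sigma^2=\operatorname{Var}I_i(t)$. We take $k$ to be *minimum phase*, meaning that its Laplace transform is an outer function. This does not restrict the law of the currents. The correlation matrix $C_{ij}=\xi_i\cdot\xi_j$ is the Wishart matrix of [3], normalized to have unit diagonal.

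Each neuron starts from $V(0)=0$ and obeys

$$
\dot V(t)=-g_{\mathbf s}(t)V(t)+\mu_{\mathbf s}(t)+I(t), \tag{2}
$$

where $\mathbf s$ is the list of its earlier spike times. When $V$ reaches the threshold $1$, the neuron fires, and $V$ is reset to $0$ and held there for a refractory period $r\ge0$. The conductance $g_{\mathbf s}$ and the current $\mu_{\mathbf s}$ are continuous in $t$ and may depend on $\mathbf s$ in any Borel way. We only require

$$
1\le g_{\mathbf s}\le M,\qquad |\mu_{\mathbf s}|\le M,\qquad g_\emptyset=1. \tag{3}
$$

This class contains the leaky integrate-and-fire neuron and its variants with bounded spike-triggered adaptation or facilitation. We write $t_1<t_2<\cdots$ for the spike times and $S=\sum_m\delta_{t_m}$ for the spike train.

A postsynaptic neuron adds up the outputs of its synapses:

$$
\widehat U_i(t)=\sum_{j=1}^N F_{ij}(S_j). \tag{4}
$$

Each $F_{ij}$ is a centered, square-integrable function of the spikes of neuron $j$ **up to time $t$**. A *static* synapse is a linear filter. A *dynamic* synapse may be any such function, as in the view of short-term plasticity proposed in [2]. The error of a readout is $\frac1N\sum_i\mathbb E(\widehat U_i(t)-U_i(t))^2$. We write $E(N,P)$ for the smallest error given $\xi$, averaged over $\xi$.

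Our readouts will have the form

$$
\widehat U_i(t)=\sum_{j=1}^N \Pi_{ij}\,F(S_j), \tag{5}
$$

where $\Pi$ is the orthogonal projection onto the range of $C$. These weights are a whitened version of the covariance weights of [3]. Our optimality statements concern the regime

$$
P\to\infty,\qquad P/N\to0,\qquad N\le P^{2-\delta}\ \text{ for a fixed }\delta>0. \tag{6}
$$

It includes $P=N^{0.82}$, which gives the weight scaling $N^{-0.59}$ discussed in [3].

**Theorem 1.** *Consider the neurons (1)–(3) with dynamic synapses. There is a constant $c$, depending only on $k$, $M$ and $r$, such that the following holds for every $t\ge r+4$.*

*(a) There is a function $F=F_t$, independent of $N$ and $P$, for which the readout (5) has expected error at most*
$$
c\,\Big(\frac PN+\frac1P\Big)\qquad\text{for all }N>P .
$$

*(b) In the regime (6), with $t$ fixed, $E(N,P)=(1+o(1))\,\kappa_t\,P/N$, where $0<\kappa_t\le c$. A readout of the form (5) attains this error.*

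*(c) If $g\equiv1$ and $r=0$, both statements also hold for the actual potentials $V_i(t)$, resets included, once a function of neuron $i$'s own spikes is added to readout $i$.*

In words, a sum of synaptic outputs follows the potential at the present instant, with no time bin and no lag. The error stays small for all later times, whatever the history dependence in (2).

The reason is convexity. The currents that produce a given spike train form a convex set, as observed by Paninski, Pillow and Simoncelli [8]. We combine this with the Rice formula and the Brascamp–Lieb inequality to obtain a lower bound on information (Lemma 1). For estimating linear functionals of the input, each spike is worth at least a measurement of the current at the spike time, with noise whose standard deviation is the slope of the threshold crossing. Spikes therefore sample the *derivative* of the potential, and an integral of such samples has finite variance.

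To pass from one neuron to the population, we use an error formula that holds for every spiking mechanism. A neuron can now be any measurable function of its drive $B$ and of private noise. The *first Wiener chaos* is the space of integrals $\int\varphi\,dB$ with $\varphi\in L^2(\mathbb R)$, and $F_1$ denotes the projection of a variable $F$ onto it. Let $\mathcal H$ be any closed linear space of admissible, centered synaptic outputs, and let the target $U$ be any element of the first chaos. With $\|\cdot\|$ the $L^2$ norm, define

$$
\Lambda(\alpha)=\inf_{F\in\mathcal H}\Big\{\|F_1-U\|^2+\alpha\,\|F-F_1\|^2\Big\}. \tag{7}
$$

**Theorem 2.** *For identical neurons of any kind, synapses in $\mathcal H$, and all $N>P$,*
$$
\Lambda(0)\le E(N,P)\le\Lambda\Big(\frac PN+\frac4P\Big).
$$
*Hence $E(N,P)\to\Lambda(0)$ whenever $P\to\infty$ and $P/N\to0$. In the regime (6), $E(N,P)=(1+o(1))\Lambda(P/N)$.*

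Separating a linear response from an uncorrelated residual goes back to Bussgang [9]. The same separation underlies recent cavity and diagrammatic theories of recurrent networks [10, 11]. Theorem 2 says that the best additive readout divides the variance of the residual by $N/P$ and can do no more. It allows a direct comparison with the model of [3].

For the next two theorems, $U_i$ denotes the stationary free potential, obtained by starting the second integral in (1) at $-\infty$.

**Theorem 3.** *Let each neuron emit Poisson spikes on $[0,t]$ at rate $\phi(U_i(u))$, where $\phi$ is bounded, nonnegative, nondecreasing and not identically zero. Even with dynamic synapses, $\frac NP E(N,P)\to\infty$ in the regime (6), for each fixed $t>0$. For the input $k(u)=2e^{-u}$ simulated in [3], $E(N,P)\ge c'(P/N)^{3/4}$ for large $N$, with $c'>0$.*

Can static synapses also work in real time? Consider any neuron in a stationary regime, meaning that its spike train is jointly stationary with the increments of $B$. Assume that the joint past of the spikes and of $B$ is independent of the future increments of $B$. Assume also that $Y(t)=\int_{-\infty}^te^{-(t-u)}S(u)\,du$ has finite variance. Static synapses form the closed span of $Y(u)-\mathbb EY$, $u\le t$. The neuron's *linear response* is the kernel $y\in L^2(\mathbb R_+)$ defined by

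$$
Y_1(t)=\int_{-\infty}^t y(t-u)\,dB(u).
$$

Here we also allow a white-noise current, for which $dU=-U\,dt+\sigma\,dB$.

**Theorem 4.** *Consider such stationary neurons with static synapses, in the limit $P\to\infty$, $P/N\to0$.*

*(a) If $y\ne0$, the limiting error in recovering $U_i(t-d)$ tends to $0$ as the delay $d$ tends to infinity.*

*(b) The limiting error at $d=0$ is zero if and only if $y$ is minimum phase.*

*(c) For the neuron $dV=(\mu-V)\,dt+\sigma\,dB$, with threshold $1$, reset $0$ and no refractory period, $y$ is minimum phase for all $\mu\in\mathbb R$ and $\sigma>0$. Static synapses and a constant offset then recover the actual potentials $V_i(t)$ in real time.*

The condition in (b) can fail. Replace each spike of the neuron in (c) by a burst of three, at offsets $0$, $\tau$ and $3\tau$. This multiplies the Laplace transform of $y$ by $1+z+z^3$, where $z=e^{-s\tau}$. That polynomial has a root inside the unit disc, so static synapses no longer transmit the potential perfectly in real time.

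Our results have several limits. The presynaptic neurons are uncoupled, their inputs are Gaussian, and the weights are dense and of both signs. Theorem 1 needs linear subthreshold dynamics, so it does not cover exponential integrate-and-fire or Hodgkin–Huxley neurons. Its synapse depends on $t$ and comes from an existence argument. We do not show that a particular biophysical model of plasticity realizes it. We also do not know whether static synapses suffice, in the stationary regime, for every leaky integrate-and-fire neuron with temporally correlated input.

# Appendices

## A Proofs of the theorems

The letter $c$ denotes a positive constant that may change from line to line. Lemmas are proved in Appendix B.

### A.1 Proof of Theorem 2

For a centered single-neuron variable $F$, write $F=\sum_{q\ge1}F_q+F_\circ$. Here $F_q$ is the projection onto the $q$-th Wiener chaos of $B$, and $F_\circ=F-\mathbb E[F\mid B]$. Let $F^{(j)}$ denote $F$ evaluated on neuron $j$. Given $\xi$, components of different orders are orthogonal, and Mehler's formula [12] gives

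$$
\mathbb E\big[F^{(j)}G^{(l)}\big]=\sum_{q\ge1}C_{jl}^q\,\langle F_q,G_q\rangle+\mathbf 1_{j=l}\langle F_\circ,G_\circ\rangle. \tag{8}
$$

The function $\Lambda$ is nonnegative, nondecreasing, concave and continuous at $0$. Consequently,

$$
\min(x,1)\Lambda(\alpha)\le\Lambda(x\alpha)\le\max(x,1)\Lambda(\alpha). \tag{9}
$$

#### The projection weights achieve the upper bound:

Fix $F\in\mathcal H$ and put $R=F-F_1$. The vector $(F_1^{(j)})_j$ lies in the range of $C$, so $\Pi$ leaves it unchanged. Since $\Pi^2=\Pi$ and $\operatorname{tr}\Pi=P$, the error of (5) given $\xi$ equals

$$
\|F_1-U\|^2+\frac PN\|R\|^2+\frac1N\sum_{j\ne l}\Pi_{jl}\sum_{q\ge2}C_{jl}^q\|F_q\|^2 .
$$

We now average over $\xi$. Changing $\xi_j$ to $-\xi_j$ shows that the terms with even $q$ have mean zero. For odd $q\ge3$, we use

$$
\mathbb E\,\Pi_{12}^2\le\frac{P}{N(N-1)},\qquad \mathbb E\,C_{12}^6\le\frac{15}{P^3}.
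$$

By Cauchy–Schwarz, $(N-1)\,\mathbb E|\Pi_{12}C_{12}^q|\le\sqrt{15}/P$. The expected error of (5) is therefore at most

$$
\|F_1-U\|^2+\Big(\frac PN+\frac4P\Big)\|F-F_1\|^2. \tag{10}
$$

#### No additive readout does better:

Fix $\xi$, a neuron $i$, and synapses $F_{ij}\in\mathcal H$. Set $F=\sum_jC_{ij}F_{ij}\in\mathcal H$, where all terms are evaluated on one and the same neuron.

Identify the first chaos of $\mathbf B$ with $\mathbb R^P\otimes L^2(\mathbb R)$. The first-chaos part of $\widehat U_i-U_i$ is

$$
\sum_j\xi_j\otimes(F_{ij})_1-\xi_i\otimes U .
$$

Its component along the unit vector $\xi_i$ is $F_1-U$. This proves $E(N,P)\ge\Lambda(0)$.

Let $\lambda\le1$ be the smallest eigenvalue of the matrix $(C_{jl}^2)_{j,l}$. By the Schur product theorem, $(C_{jl}^q)_{j,l}\succeq\lambda\,\mathrm{Id}$ for all $q\ge2$. By (8) and Cauchy–Schwarz, the remaining part of the error is at least

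$$
\lambda\sum_j\|F_{ij}-(F_{ij})_1\|^2\ \ge\ \frac{\lambda}{\sum_jC_{ij}^2}\,\|F-F_1\|^2 .
$$

Thus neuron $i$ has error at least $\Lambda\big(\lambda/\sum_jC_{ij}^2\big)$.

In the regime (6), Chebyshev's inequality gives $\frac PN\sum_jC_{ij}^2\to1$ in probability. To control $\lambda$, write

$$
C_{jl}^2=\frac1P+\frac{P-1}{P}\,G_{jl},\qquad G_{jl}=\frac{PC_{jl}^2-1}{P-1}.
$$

The matrix $G$ is the Gram matrix of the Gegenbauer kernel of degree two. For independent uniform points on the sphere and $N\le P^{2-\delta}$, it satisfies $\mathbb E\|G-\mathrm{Id}\|_{\rm op}\to0$ [13, Proposition 3]. Hence $\lambda\to1$ in probability.

By (9), $E(N,P)\ge(1-o(1))\Lambda(P/N)$. By (9) and (10), $E(N,P)\le(1+4N/P^2)\Lambda(P/N)$. This proves the theorem. $\square$

We will use one consequence of (7). As $\alpha\downarrow0$,

$$
\frac{\Lambda(\alpha)}{\alpha}\ \uparrow\ \kappa:=\inf\big\{\|F-U\|^2:\ F\in\mathcal H,\ F_1=U\big\}\in[0,\infty], \tag{11}
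$$

and the infimum is attained when it is finite. Indeed, $\Lambda(\alpha)\le\alpha\kappa$, and the ratio is monotone by concavity. If its limit is finite, near-minimizers in (7) are bounded and satisfy $F_1\to U$. Any weak limit of them is feasible in (11), and its cost is at most the limit of the ratio.

### A.2 Proof of Theorem 1

We work with one neuron. Let $\mathcal S_t$ be the $\sigma$-field of its spikes in $[0,t]$, and let $D_m=\dot V(t_m^-)$ be the slope at spike $m$. For $Z$ in the first chaos, put

$$
h(u)=\mathbb E[Z\,I(u)],\qquad H(u)=\mathbb E[Z\,U(u)]=\int_0^ue^{-(u-v)}h(v)\,dv .
$$

A maximum over an empty set of spikes is zero.

**Lemma 1.** *For every $t>0$ and every $Z$ in the first chaos,*

$$
\big\|\mathbb E[Z\mid\mathcal S_t]\big\|^2\ge\mathbb E\max_{m:\,t_m\le t}\frac{h(t_m)^2}{\sigma^2+D_m^2},
\qquad
\big\|\mathbb E[Z\mid\mathcal S_t]\big\|^2\ge\frac{\mathbb E\big[H(t_1)^2\,\mathbf 1_{t_1\le t}\big]}{\sigma^2}.
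$$

The second lemma says that the neuron can fire at any time with a bounded slope.

**Lemma 2.** *There are $w\in(0,1)$ and $c>0$, depending only on $k$, $M$ and $r$, with the following properties. For every $a\ge r+3$ and every Borel function $G\ge0$ vanishing outside $[a,a+w]$,*

$$
\mathbb E\max_m\frac{G(t_m)}{\sigma^2+D_m^2}\ge c\int G(u)\,du .
$$

*Moreover, $\mathbb P(r+3\le t_1\le r+4)\ge c$.*

#### The spikes carry information about every functional correlated with $U(t)$:

Fix $t\ge r+4$ and write $\varrho=\|\mathbb E[Z\mid\mathcal S_t]\|$. The first statements of the two lemmas give

$$
\int_a^{a+w}h(u)^2\,du\le c\varrho^2\qquad\text{whenever }r+3\le a\le t-w .
$$

Their second statements give a time $u_0\in[r+3,r+4]$ with $|H(u_0)|\le c\varrho$. Now

$$
H(t)=e^{-(t-u_0)}H(u_0)+\int_{u_0}^te^{-(t-v)}h(v)\,dv .
$$

Cover $[u_0,t]$ by windows of length $w$ contained in $[r+3,t]$. Applying Cauchy–Schwarz on each window and summing a geometric series, we obtain

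$$
\big|\mathbb E[Z\,U(t)]\big|\le c\,\big\|\mathbb E[Z\mid\mathcal S_t]\big\|, \tag{12}
$$

with $c$ independent of $t$ and $Z$.

#### One synapse has exactly the right linear response:

By (12), the map $\mathbb E[Z\mid\mathcal S_t]\mapsto\mathbb E[Z\,U(t)]$ is a well-defined bounded linear functional. The Riesz representation theorem gives a centered, $\mathcal S_t$-measurable variable $F$ with $\|F\|\le c$ such that

$$
\mathbb E[FZ]=\mathbb E\big[F\,\mathbb E[Z\mid\mathcal S_t]\big]=\mathbb E[U(t)Z]
$$

for all $Z$ in the first chaos. This says that $F_1=U(t)$. Statement (a) now follows from (10).

Let $\kappa_t$ be the constant in (11). We have just shown that it is bounded uniformly in $t$. It is also at least $\mathbb E\operatorname{Var}(U(t)\mid\mathcal S_t)$, which is positive. Indeed, the event of no spike in $[0,t]$ has positive probability (Appendix B), and $U(t)$ has no atoms. Theorem 2 and (11) give the asymptotics in (b). By (10), the minimizer in (11) attains them.

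Finally, if $g\equiv1$ and $r=0$, then

$$
V(t)=U(t)+\int_0^te^{-(t-u)}\big[\mu_{\mathbf s}(u)-S(u)\big]\,du .
$$

The last term is a square-integrable function of the neuron's own spikes. Up to a constant, it can be absorbed into $F_{ii}$. This proves (c). $\square$

### A.3 Proof of Theorem 3

Let $Z=\int\varphi\,dB$ and $H(u)=\mathbb E[Z\,U(u)]$. Adding the drift $\varepsilon\varphi$ to $B$ adds $\varepsilon H$ to $U$. The spike times $\mathbf s=(s_1<\dots<s_n)$ then have density

$$
p_\varepsilon(\mathbf s)=\mathbb E\Big[e^{-\int_0^t\phi(U+\varepsilon H)\,du}\prod_{m=1}^n\phi\big(U(s_m)+\varepsilon H(s_m)\big)\Big].
$$

Let $\rho=\sup\phi$. Since $\phi$ is monotone and $U(u)$ has a bounded density, $\mathbb E|\phi(U(u)+x)-\phi(U(u))|\le c|x|$. Therefore

$$
|p_\varepsilon(\mathbf s)-p_0(\mathbf s)|\le c\,|\varepsilon|\,\rho^n\Big(\sum_m|H(s_m)|+\int_0^t|H|\,du\Big).
$$

The process $U$ has full support in $C[0,t]$ (Appendix B). With positive probability, it stays in a region where $\phi\ge\rho_0>0$. Hence $p_0(\mathbf s)\ge c\rho_0^n$. Integrating over ordered spike times produces a factor $1/n!$, so

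$$
\sum_n\int\frac{(p_\varepsilon-p_0)^2}{p_0}\,d\mathbf s\le c\,\varepsilon^2\int_0^tH^2\,du .
$$

Apply Cauchy–Schwarz and differentiate the Cameron–Martin formula at $\varepsilon=0$. For every square-integrable function $F$ of the spikes, this gives $|\mathbb E[FZ]|\le c\|F\|\,\|H\|_{L^2[0,t]}$. It follows that

$$
|H(t)|\le\|F_1-U(t)\|\,\|Z\|+c\,\|F\|\,\|H\|_{L^2[0,t]}. \tag{13}
$$

The possible functions $H$ are dense in $C[0,t]$, and evaluation at $t$ is not bounded in the $L^2$ norm. So (13) excludes $F_1=U(t)$, and $\kappa=\infty$ in (11). The first claim follows from Theorem 2.

For $k(u)=2e^{-u}$, take a smooth bump $H$ of width $\eta$ with $H(t)=1$. It corresponds to $\varphi=\frac12(\partial_u+1)^2H$, so $\|Z\|\le c\eta^{-3/2}$ and $\|H\|_{L^2}\le c\eta^{1/2}$. For small $\eta$, (13) gives

$$
\|F_1-U(t)\|+\eta^2\|F-F_1\|\ge c\,\eta^{3/2}.
$$

Taking $\eta=\alpha^{1/4}$ yields $\Lambda(\alpha)\ge c\,\alpha^{3/4}$. $\square$

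### A.4 Proof of Theorem 4

Hats on kernels denote Laplace transforms, and $\mathbb H^2$ is the Hardy space of the right half-plane. The stationary free potential has a minimum-phase kernel $k_U$, with $\hat k_U=\hat k/(s+1)$, or $\hat k_U=\sigma/(s+1)$ for white noise.

The first-chaos projections of static synapses span the right translates of $y$. If $y\ne0$, the Beurling–Lax theorem [14] identifies their closed span with $\Theta\mathbb H^2$, where $\Theta$ is the inner factor of $\hat y$. By Theorem 2, the limiting error is

$$
\operatorname{dist}\big(e^{-sd}\hat k_U,\ \Theta\mathbb H^2\big)^2=\int_{-\infty}^{-d}|v(u)|^2\,du,
$$

where $v\in L^2(\mathbb R)$ has Fourier transform $\overline{\Theta(i\omega)}\,\hat k_U(i\omega)$. This proves (a).

At $d=0$, the error vanishes exactly when $\hat k_U\in\Theta\mathbb H^2$. Since $\hat k_U$ is outer, this holds exactly when $\Theta$ is constant. If $y=0$, the limiting error is $\operatorname{Var}U>0$. This proves (b).

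**Lemma 3.** *For the neuron in Theorem 4(c), $\hat y$ is outer.*

For this neuron, $V=U+\mu-Y$. Statement (c) follows from (b) and Lemma 3. $\square$

## B Proofs of the Lemmas

We first record two properties of the input. Both use the fact that the support of a centered Gaussian measure is the closure of its Cameron–Martin space [15].

*Full support.* Let $\nu$ be a nonzero finite signed measure with compact support. Its Fourier transform is entire, so $\operatorname{Var}\int I\,d\nu>0$. By the Hahn–Banach theorem, $I$ has full support in the continuous functions on any compact interval. The same holds for the stationary free potential. In particular, $I\le-M-1$ on $[0,t]$ with positive probability, and then the neuron does not fire.

*Full support given the past.* Since $k$ is minimum phase, $0$ belongs to its support. By Titchmarsh's convolution theorem, a measure on $[b,b+2]$ that annihilates every $k*\varphi$ with $\varphi\in L^2[b,b+2]$ is concentrated at $b$. These functions are therefore dense in $\{f\in C[b,b+2]:f(b)=0\}$. Given the past of $B$ at time $b$, the current thus has full support among its continuous extensions to $[b,b+2]$.

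### B.1 Proof of Lemma 1

Adding an independent centered Gaussian variable to $Z$ changes neither side of either inequality. We add one, so that $Z$ is not a linear functional of $I$.

#### The posterior is a log-concave tilt of a Gaussian measure:

Fix a candidate spike train $\mathbf s=(s_1<\dots<s_n)$ in $[0,t]$, with gaps longer than $r$. Solve (2) with resets forced at these times. The solution is an affine function of $I$. The current produces exactly $\mathbf s$ if and only if two conditions hold.

First, $V(s_m^-)=1$ for each $m$. This is a linear constraint $\ell_m(I)=\beta_m$, with $\beta_m$ determined by $\mathbf s$ and

$$
\ell_m(I)=\int_{s_{m-1}+r}^{s_m}\exp\Big(-\int_u^{s_m}g_{(s_1,\dots,s_{m-1})}(v)\,dv\Big)I(u)\,du .
$$

For $m=1$, the integral starts at $0$.

Second, $V<1$ at all other times in $[0,t]$. This defines a convex Borel set $\mathcal K_{\mathbf s}$ of currents.

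Under the linear constraints, the slope $D_m$ equals $I(s_m)$ plus a number determined by $\mathbf s$. Let $\gamma_{\mathbf s}$ be the Gaussian law of $(I,Z)$ conditioned on these constraints. Let $p_{\mathbf s}$ be the density of $(\ell_1,\dots,\ell_n)$ at $(\beta_1,\dots,\beta_n)$. We claim that, for Borel $\Phi\ge0$,

$$
\mathbb E\big[\Phi(\mathbf s,I,Z);\ n\text{ spikes in }[0,t]\big]
=\int p_{\mathbf s}\int\Phi\,\mathbf 1_{\mathcal K_{\mathbf s}}\prod_{m=1}^n(D_m)_+\;d\gamma_{\mathbf s}\,d\mathbf s. \tag{14}
$$

On the left, $\mathbf s$ stands for the actual spike times.

To prove this, we use the weighted Rice formula [16, Theorems 6.2 and 6.4]. Let $X$ be a Gaussian process with $C^1$ paths and positive variance on an open interval, jointly Gaussian with $(I,Z)$. Then

$$
\mathbb E\sum_{u:\,X(u)=0}\Phi(u,I,Z)=\int p_{X(u)}(0)\,\mathbb E\big[|\dot X(u)|\,\Phi(u,I,Z)\,\big|\,X(u)=0\big]\,du,
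$$

where conditioning is by Gaussian regression. On compact subintervals, both sides are finite measures in $(u,I,Z)$. The formula therefore extends from continuous weights to all nonnegative Borel weights.

Apply it first to $X=V-1$ before any reset, and include in the weight the indicator that there is no earlier zero. This fixes $s_1$ and conditions the Gaussian law on $\ell_1=\beta_1$. Under that law, apply the formula to $V-1$ after the first reset, and continue in the same way. The variance is positive at each step, because the measures defining the $\ell_m$ are linearly independent. After $n$ steps, imposing no further spike gives (14).

Thus, for almost every spike train, the conditional law of $(I,Z)$ is proportional to

$$
\mathbf 1_{\mathcal K_{\mathbf s}}\prod_m(D_m)_+\;\gamma_{\mathbf s}.
$$

#### The posterior variance is at most that of a Gaussian experiment:

Consider $x=(Z,I(s_1),\dots,I(s_n))$. Under $\gamma_{\mathbf s}$, it has a mean $\bar x$ and a nonsingular covariance $\Sigma$. The function $x\mapsto\gamma_{\mathbf s}(\mathcal K_{\mathbf s}\mid x)$ is log-concave. Indeed, it is the Gaussian measure of a convex set translated by an affine function of $x$, and Gaussian measures are log-concave [15].

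The posterior density of $x$ is therefore a log-concave function times $e^{-W}$, on the domain where all $D_m>0$, with

$$
W=\tfrac12(x-\bar x)^{\mathsf T}\Sigma^{-1}(x-\bar x)-\sum_m\log D_m .
$$

For a density of this form, the Brascamp–Lieb inequality [17, Theorem 4.1] bounds the variance of a coordinate by the mean of the corresponding diagonal entry of $(\nabla^2W)^{-1}$. The extra log-concave factor is handled by smooth approximation, since it only increases the Hessian. We obtain

$$
\operatorname{Var}(Z\mid\mathbf s)\le\mathbb E\Big[\big(\Sigma^{-1}+\operatorname{diag}(0,D_1^{-2},\dots,D_n^{-2})\big)^{-1}_{00}\ \Big|\ \mathbf s\Big]. \tag{15}
$$

For fixed numbers $D_m$, the matrix entry in (15) is the conditional variance of $Z$ in a Gaussian experiment. In that experiment, one observes each $\ell_m(I)$ exactly, and each $I(s_m)$ with independent Gaussian noise of variance $D_m^2$. Keeping just one observation $O$ bounds this conditional variance by

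$$
\operatorname{Var}Z-\frac{\operatorname{Cov}(Z,O)^2}{\operatorname{Var}O}.
$$

For the noisy observation of $I(s_m)$, the subtracted term is $h(s_m)^2/(\sigma^2+D_m^2)$, and we may choose the best $m$. For $O=\ell_1(I)$, which equals $U(s_1)$ because $g_\emptyset=1$, it is at least $H(s_1)^2/\sigma^2$. When $n=0$, (15) reads $\operatorname{Var}(Z\mid\mathbf s)\le\operatorname{Var}Z$.

Average over $\mathbf s$ and use

$$
\|\mathbb E[Z\mid\mathcal S_t]\|^2=\operatorname{Var}Z-\mathbb E\operatorname{Var}(Z\mid\mathcal S_t).
$$

Both inequalities follow. $\square$

### B.2 Proof of Lemma 2

We silence the neuron with a negative current and then drive it to threshold with a positive current of adjustable strength. Put $w=1/(12M+8)$.

For $b\ge r+2$, let $A$ be the event on which

$$
I\le-M-1\ \text{ on }[b-r-2,b],\qquad |I(b)|\le K,\qquad\int_{-\infty}^be^{-(b-u)}\big(M+|I(u)|\big)\,du\le K .
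$$

By full support, we can fix $K$ so that $\mathbb P(A)>0$. This probability does not depend on $b$. During the negative current, $\dot V\le-1$ whenever $V\ge0$ and the neuron is not refractory. On $A$, the neuron is therefore not refractory at time $b$, and $V(b)\le0$. Since $g\ge1$, the last condition gives $V(b)\ge-K$.

Set

$$
\zeta_0=\frac{K+2}{w},\qquad K'=K+2M+2,\qquad\varepsilon=\frac1{2(K'+2\zeta_0+M)},
$$

and take $b=a-w-\varepsilon\ge r+2$. Choose $f=k*\varphi$, with $\varphi$ supported in $[b,b+2]$, such that $|f|\le2$ on $[b,b+2]$ and $f\ge1$ on $[b+\varepsilon,b+2]$. We use translates of the same $\varphi$ for all $b$.

Let $A'\subset A$ be the event on which, in addition,

$$
|I|\le K'\ \text{ on }[b,b+\varepsilon],\qquad 2M+1\le I\le2M+2\ \text{ on }[b+\varepsilon,b+2],\qquad\Big|\int\varphi\,dB\Big|\le K''.
$$

By full support given the past, $\mathbb P(A')>0$ for large $K''$. Again, this probability does not depend on $b$.

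Fix a path in $A'$ and drive the neuron with $I+\zeta f$, where $0\le\zeta\le\zeta_0$. The history before $b$ does not depend on $\zeta$. By the choice of $\varepsilon$, there is no spike in $[b,b+\varepsilon]$, and

$$
-K-\tfrac12\le V(b+\varepsilon)\le\tfrac12 .
$$

Afterwards, $\dot V\ge1+\zeta$ until the next spike or until time $b+2$, whichever comes first. Call this time $T(\zeta)$.

For $\zeta=0$, we have $\dot V\le3M+2$ while $V\in[0,1]$. Hence $T(0)\ge b+\varepsilon+2w=a+w$. For $\zeta=\zeta_0$, we have $T(\zeta_0)\le b+\varepsilon+w=a$.

Before $T(\zeta)$, $|\partial_\zeta V|\le4$, and the crossing has slope at least $1$. So $T$ is $4$-Lipschitz, and its range covers $[a,a+w]$. It follows that

$$
\int_0^{\zeta_0}G(T(\zeta))\,d\zeta\ge\frac14\int G(u)\,du .
$$

The slope of each of these spikes is at most $3M+2+2\zeta_0$.

For any nonnegative functional $\Phi$ of the current, the Cameron–Martin formula gives

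$$
\mathbb E\,\Phi(I)=\mathbb E\Big[\Phi(I+\zeta f)\,e^{-\zeta\int\varphi\,dB-\zeta^2\|\varphi\|^2/2}\Big]\ge c\,\mathbb E\big[\mathbf 1_{A'}\Phi(I+\zeta f)\big].
$$

Take $\Phi=\max_mG(t_m)/(\sigma^2+D_m^2)$ and average over $\zeta\in[0,\zeta_0]$. This proves the first statement.

For the second statement, consider currents with

- $I\ge-M-2$ on $[0,r+4]$,
- $I\le-M-1$ on $[0,r+3]$,
- $I\ge6M+6$ on $[r+\frac72,r+4]$.

They have positive probability by full support. For such a current, there is no spike before $r+3$, and $V\ge-2M-2$ until the first spike. On the last interval, $\dot V\ge4M+6$ until that spike, so it occurs by time $r+4$. $\square$

### B.3 Proof of Lemma 3

We first rederive the known formula for the linear response [18, 19] in a factorized form. For $\operatorname{Re}s>0$, define

$$
\Psi_s(v)=\int_0^\infty x^{s-1}e^{(v-\mu)x-\sigma^2x^2/4}\,dx .
$$

This function is bounded on $(-\infty,1]$ and satisfies

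$$
\Psi_s'=\Psi_{s+1},\qquad \frac{\sigma^2}2\Psi_s''+(\mu-v)\Psi_s'=s\Psi_s .
$$

Let $T$ be the time taken to reach threshold. Optional stopping gives $\Psi_s(v)=\Psi_s(1)\,\mathbb E_ve^{-sT}$ for $v\le1$. In particular, $\Psi_s(1)\ne0$, since $\Psi_s$ is not identically zero. Put $L(s)=\mathbb E_0e^{-sT}$, so that $|L(s)|<1$.

Itô's formula for $e^{-st}\Psi_s(V(t))$ gives

$$
\Psi_s(1)\big(1-L(s)\big)\int_0^\infty e^{-st}S(t)\,dt=\Psi_s(V(0))+\sigma\int_0^\infty e^{-st}\Psi_{s+1}(V(t))\,dB(t). \tag{16}
$$

Let $\nu>0$ be the stationary firing rate. Taking expectations in (16) gives

$$
\mathbb E\,\Psi_s(V)=\frac{\nu\,\Psi_s(1)(1-L(s))}{s}.
$$

Next, multiply (16) by $\int_0^\infty\varphi\,dB$ and take expectations. By Itô's isometry and the definition of $y$,

$$
(s+1)\,\hat y(s)\,\Psi_s(1)\big(1-L(s)\big)=\sigma\,\mathbb E\,\Psi_{s+1}(V).
$$

Combining these identities, we find

$$
\hat y(s)=\frac{\sigma\nu}{(s+1)^2}\cdot\frac{\Psi_s'(1)}{\Psi_s(1)}\cdot\frac{1-L(s+1)}{1-L(s)}. \tag{17}
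$$

The functions $s+1$, $1-L(s)$ and $1-L(s+1)$ have positive real part in the right half-plane. So does $\Psi_s'(1)/\Psi_s(1)$. To see this, put $m(v)=e^{-(v-\mu)^2/\sigma^2}$, multiply the differential equation by $m\overline{\Psi_s}$, and integrate by parts:

$$
\frac{\sigma^2}2\,m(1)\,\Psi_s'(1)\overline{\Psi_s(1)}=s\int_{-\infty}^1|\Psi_s|^2m\,dv+\frac{\sigma^2}2\int_{-\infty}^1|\Psi_s'|^2m\,dv .
$$

An analytic function with positive real part is outer: the logarithm of its modulus is the Poisson integral of its boundary values [14]. This property passes to products and quotients. By (17), $\hat y$ is outer. $\square$
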